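# A Short Proof of the Chi-Squared Limit for the Generalized Levene's Scale Test

Claude

*Autonomous unpublished manuscript*

**Summary.** Soave and Sun (2016) extended Levene's test to correlated samples with uncertain group membership. Their main theorem gives the generalized scale ($gS$) statistic a $\chi^2_{k-1}/(k-1)$ null limit whenever the signs of the stage 1 residuals are asymptotically balanced. We prove this from a difference-of-squares identity, which expresses the effect of estimation on the stage 2 coefficients exactly, as a matrix times the stage 1 error. The rest of the proof uses elementary inequalities and Lyapunov's central limit theorem. We also show by example that one of the original moment assumptions must be read as applying to pairs of relatives.

**Key words:** Absolute residuals; Generalized least squares; Heteroscedasticity; Scale test.

## 1. Introduction

Levene's (1960) test compares the spread of $k$ groups through an analysis of variance of absolute residuals. Its null distribution is delicate because the residuals are estimated and the absolute value has a corner at zero. For skewed data, the estimation effect generally persists in the limit under mean centring. It vanishes under the median centring of Brown and Forsythe (1974), as shown by Carroll and Schneider (1985). Godfrey (1996), Im (2000), and Machado and Santos Silva (2000) studied the same phenomenon in regression.

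Genetic association studies add two complications, related subjects and uncertain genotypes. The $gS$ test of Soave and Sun (2016) handles both by regressing the absolute residuals on group probabilities using generalized least squares (GLS). Its justification is Theorem 1 of their Web Appendix A. That proof centres the transformed covariates and expands double sums separately over positive and negative residuals. It relies on Im (2000) for the linearization, on Carroll and Schneider (1985) for the denominator, and on Arnold (1980) for the limit when the errors are observed.

For a single sample, the linearization can be obtained from empirical process theory (Pollard, 1989). The closest elementary argument we know is that of Segers (2014, Lemma 2.1), who isolates a remainder and bounds it by counting the observations that change sign. The identity of Knight (1998) localizes the remainder in the same way. We borrow this count. We also borrow Carathéodory's device of using the slope of a chord in place of a derivative (see Kuhn, 1991).

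In this paper, we apply the chord slope to the whole stage 2 coefficient vector. The resulting formula is exact, and it needs neither centred covariates nor sums split by sign. One count of sign changes then controls both the estimation effect and the balance of residual signs. The denominator follows from the triangle inequality, and none of the three imported results is used.

## 2. Methodology

We first fix the model and derive the identity. We then prove the theorem from moment assumptions. Finally, we show that the same argument applies, with no family structure, under the working premises of the original proof.

### 2.1 Notation and Statistical Model

Let $y=X\beta+\varepsilon$, where $X=(\mathbf 1,Z)$ is $n\times k$ with rows $x_i^T$, and $k\ge2$ is fixed. The columns of $Z$ may be group indicators, group probabilities or other covariates. For a stage 1 estimate $\hat\beta$, put

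$$\delta=\hat\beta-\beta,\qquad \hat\varepsilon=\varepsilon-X\delta,\qquad d_i=|\hat\varepsilon_i|,\qquad f_i=|\varepsilon_i|.$$

Let $T$ and $S$ count the positive and negative residuals. Norms are Euclidean for vectors and Frobenius for matrices, and $c,K$ are positive constants.

The sample consists of $M$ independent families $(X_g,\varepsilon_g)$ of sizes $n_g$, with $\sum_g n_g^2=O(n)$. Dependence within families is allowed. Stage 2 uses a fixed correlation matrix $\Sigma\succeq cI$, block diagonal by family. These bounds are automatic when there are finitely many family types. The errors share a marginal law with no atom at zero (see Appendix A). Write

$$s_i=\operatorname{sgn}\varepsilon_i,\qquad D=\operatorname{diag}(s_i),\qquad \kappa=E(s_i)=2\Pr(\varepsilon_i>0)-1.$$

Let $\Sigma=CC^T$ be the Cholesky decomposition, let $W=\Sigma^{-1}$, and let a star denote multiplication by $C^{-1}$. The null model is that of Soave and Sun:

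$$f^*=\alpha\mathbf 1^*+e^*,\qquad E(e^*\mid X)=0,\qquad \operatorname{Var}(e^*\mid X)=\sigma^2I,\quad\sigma>0. \tag{1}$$

Let $H$ be the orthogonal projection onto the column space of $X^*$, and $P$ the projection onto the part of that space orthogonal to $\mathbf 1^*$. The $gS$ statistic is given by

$$(k-1)F(d^*)=\frac{\|Pd^*\|^2}{\|(I-H)d^*\|^2/(n-k)}. \tag{2}$$

ASSUMPTION 1: $\delta=O_p(n^{-1/2})$.

ASSUMPTION 2: $E(x_ix_i^T)\succeq cI$.

ASSUMPTION 3: $E(\|x_i\|^4+\varepsilon_i^4)\le K$.

ASSUMPTION 4: $E(x_jx_i^T\mid\varepsilon_i>0)=E(x_jx_i^T\mid\varepsilon_i<0)$ whenever $W_{ij}\ne0$.

Assumption 1 weakens the original requirements that $E(x_i\varepsilon_i)=0$ and that $\sqrt n\,\delta$ be asymptotically normal. Assumptions 2 and 3 are the original ones, with the covariate law allowed to vary with $i$. Assumption 4 holds, for example, if each error is independent of $X$. Soave and Sun write it only for $j=i$, but apply it to sums involving the covariates of relatives. Appendix A shows that the theorem is false with $j=i$ alone, and Section 2.4 treats the exact form they apply.

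These assumptions give four laws of large numbers:

$$\sum_i s_i=n\kappa+o_p(n),\quad \|e^*\|^2=n\sigma^2+o_p(n),\quad X^TW(D-\kappa I)X=o_p(n),\quad (X^TWX)^{-1}=O_p(n^{-1}). \tag{3}$$

To see this, note that Assumption 3 and the Cauchy–Schwarz inequality give

$$\sum_g E\big(\|X_g\|^4+\|e_g^*\|^4\big)=O\Big(\sum_g n_g^2\Big)=O(n). \tag{4}$$

The first three quantities in (3), and $X^TWX$, are sums of independent family terms bounded by a constant times $\|X_g\|^2+\|e_g^*\|^2$. By Chebyshev's inequality, each is within $O_p(\sqrt n)$ of its mean. The first three means are $n\kappa$, $n\sigma^2$ and, by Assumption 4, zero. For the last, $\operatorname{tr}\Sigma_g=n_g$ gives $W_g\succeq I/n_g$. Hence $E(X^TWX)\succeq cMI$, and $M\ge n^2/\sum_g n_g^2$ is of order $n$.

In particular, $X$ has full rank with probability tending to one, and we work on that event.

### 2.2 Formulating the Estimation Effect as a Regression

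The chord of the absolute value function between $\varepsilon_i$ and $\hat\varepsilon_i$ has slope

$$r_i=\frac{\hat\varepsilon_i+\varepsilon_i}{|\hat\varepsilon_i|+|\varepsilon_i|}\in[-1,1].$$

This equals $s_i$ whenever the residual and the error have the same sign. Put $R=\operatorname{diag}(r_i)$. Factoring both sides of $d_i^2-f_i^2=\hat\varepsilon_i^2-\varepsilon_i^2$ gives

$$d-f=-RX\delta. \tag{5}$$

The GLS coefficients $\hat\theta(v)=(X^TWX)^{-1}X^TWv$ are linear in $v$, so

$$\hat\theta(d)=\hat\theta(f)-(X^TWX)^{-1}(X^TWRX)\,\delta. \tag{6}$$

It remains to see that $R$ acts in (6) like the scalar $\kappa$.

### 2.3 Asymptotic Distribution of $gS$

**Lemma 1.** *Under Assumptions 1–4,*

$$(T-S)/n=\kappa+o_p(1)\qquad\text{and}\qquad \hat\theta(d)=\hat\theta(f)-\kappa\delta+o_p(n^{-1/2}).$$

*Proof.* Let $J=\{i:|\varepsilon_i|\le|x_i^T\delta|\}$. Outside $J$ we have $\operatorname{sgn}\hat\varepsilon_i=s_i=r_i$. Each $i\in J$ satisfies $|\varepsilon_i|\le n^{-1/4}$ or $|x_i^T\delta|>n^{-1/4}$. Therefore

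$$|J|\le\#\{i:|\varepsilon_i|\le n^{-1/4}\}+\sqrt n\,\|X\delta\|^2=o_p(n), \tag{7}$$

because the first term has mean $o(n)$ and $\|X\delta\|=O_p(1)$. Since $|T-S-\sum_i s_i|\le2|J|$, the first assertion follows from (3).

By the Cauchy–Schwarz inequality,

$$\|(R-D)X\|^2\le4\sum_{i\in J}\|x_i\|^2\le4\Big(|J|\sum_{i=1}^n\|x_i\|^4\Big)^{1/2}=o_p(n). \tag{8}$$

Together with $\|WX\|=O_p(\sqrt n)$ and (3), this gives $X^TWRX=\kappa X^TWX+o_p(n)$. Substitute in (6). ∎

**Theorem 1.** *Under the null model (1) and Assumptions 1–4, if $(T-S)/n=o_p(1)$, then*

$$(k-1)F(d^*)\xrightarrow{d}\chi^2_{k-1}.$$

*Proof.* By Lemma 1, $\kappa=0$, and so

$$\|P(d^*-f^*)\|\le\|H(d^*-f^*)\|=\|X^*\{\hat\theta(d)-\hat\theta(f)\}\|=o_p(1).$$

As $P\mathbf 1^*=0$, it follows that $\|Pd^*\|=\|Pe^*\|+o_p(1)$.

For the denominator, write $(I-H)d^*=e^*-He^*+(I-H)(d^*-f^*)$. The last two terms have norm $O_p(1)$, by $E\|He^*\|^2\le k\sigma^2$ and by (5). Thus, by (3), the denominator of (2) tends to $\sigma^2$ in probability.

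It remains to show that $\|Pe^*\|^2/\sigma^2\xrightarrow{d}\chi^2_{k-1}$. This is the classical least squares argument (Huber, 1973), which we give for families. Write $P=QQ^T$, where $Q$ depends only on $X$ and has $k-1$ orthonormal columns. Fix a unit vector $t$ and put $q=Qt$. Then $q=X^*b$ with $b^TX^TWXb=1$. So $\|b\|^2=O_p(n^{-1})$ by (3), and $\sum_g\|q_g\|^4=O_p(n^{-1})$ by (4).

Given $X$, the variables $\xi_g=q_g^Te_g^*$ are independent and centred, with variances $\sigma^2\|q_g\|^2$ summing to $\sigma^2$. Let $\mu_g=E(\|e_g^*\|^4\mid X)$, so that $\sum_g\mu_g=O_p(n)$ by (4). The Cauchy–Schwarz inequality, used twice, gives

$$\sum_gE(|\xi_g|^3\mid X)\le\sigma\sum_g\|q_g\|^3\mu_g^{1/2}\le\sigma\Big(\sum_g\|q_g\|^4\Big)^{3/4}\Big(\sum_g\mu_g\Big)^{1/2}=O_p(n^{-1/4}).$$

By Lyapunov's theorem, the conditional distribution function of $t^TQ^Te^*$ converges in probability to that of $\mathcal N(0,\sigma^2)$. Bounded convergence removes the conditioning. Since $t$ was arbitrary, $Q^Te^*\xrightarrow{d}\mathcal N(0,\sigma^2I_{k-1})$. Finally, $\|Pe^*\|=\|Q^Te^*\|$. ∎

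### 2.4 The Soave and Sun (2016) Premises and General Dependence

Let $Z_\perp=PZ^*$, and let $a_i^T$ be the rows of $A=(C^{-1})^TZ_\perp$. The original proof starts from three premises.

1. The statistic $(k-1)F(f^*)$ converges in distribution to $\chi^2_{k-1}$.
2. The denominator of (2) converges in probability to $\sigma^2>0$.
3. The averages of $a_ix_i^T$ over the positive residuals and over the negative residuals both equal $A^TX/n+o_p(1)$.

The third is the display following their Assumption 4. Theorem 1 assumed none of these. If they are granted, neither the families nor our Assumption 4 is needed.

**Proposition 1.** *Let the dependence be arbitrary. Suppose that $\Sigma\succeq cI$, that $(Z_\perp^TZ_\perp)^{-1}=O_p(n^{-1})$, and that the errors share a law with no atom at zero. Under Assumptions 1 and 3 and premises 1–3, $(T-S)/n=o_p(1)$ implies $(k-1)F(d^*)\xrightarrow{d}\chi^2_{k-1}$.*

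*Proof.* Put $\hat D=\operatorname{diag}(\operatorname{sgn}\hat\varepsilon_i)$. Since $\|A\|\le\|X\|/c=O_p(\sqrt n)$, premise 3 gives

$$A^T\hat DX=(T-S)A^TX/n+o_p(n)=o_p(n).$$

The bounds (7) and (8) use no independence, and (8) holds equally with $\hat D$ in place of $D$. Hence $Z_\perp^T(d^*-f^*)=-A^TRX\delta=o_p(\sqrt n)$, which gives $\|P(d^*-f^*)\|=o_p(1)$. Also $\|d^*-f^*\|=O_p(1)$ by (5), so by premise 2 the denominators for $d^*$ and $f^*$ both tend to $\sigma^2$. Premise 1 completes the proof. ∎

## 3. Applications

### 3.1 Least Absolute Deviation Residuals

Suppose that $\hat\beta$ minimizes the sum of absolute residuals. Moving the intercept in either direction cannot reduce this sum, so $|T-S|$ is at most the number of zero residuals (Koenker and Bassett, 1978). Every zero residual has its index in $J$, and (7) gives $T-S=o_p(n)$. Theorem 1 therefore applies whether or not the errors are symmetric.

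### 3.2 Least Squares Residuals

Symmetric errors have $\kappa=0$, so Lemma 1 and Theorem 1 also justify ordinary least squares (OLS) in that case.

To see the effect of skewness, take independent, identically distributed observations, with centred errors independent of $X$ and $\Sigma=I$. For OLS we have $\delta=\hat\theta(\varepsilon)$, and Lemma 1 becomes

$$\hat\theta(d)=\hat\theta(f-\kappa\varepsilon)+o_p(n^{-1/2}).$$

The proof of Theorem 1, with $e^*-\kappa\varepsilon$ in the numerator, then yields

$$(k-1)F(d^*)\xrightarrow{d}\frac{\operatorname{Var}(|\varepsilon_1|-\kappa\varepsilon_1)}{\operatorname{Var}|\varepsilon_1|}\,\chi^2_{k-1}.$$

This recovers the known distortion (Godfrey, 1996; Im, 2000). For centred $\chi^2_4$ errors the factor is about $1.41$, so a nominal 5% test with $k=2$ has limiting size about $0.098$.

## 4. Discussion

To first order, estimating $\beta$ shifts the stage 2 coefficients by $-\kappa(\hat\beta-\beta)$, whatever the correlation matrix and whether or not group membership is known. Balanced residual signs force $\kappa=0$. The argument needs no error density and uses only the rate of the stage 1 estimator.

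Assumption 2 enters only through the last statement in (3), so fixed designs satisfying that statement and Assumption 3 are covered as well. As in the original theorem, $\Sigma$ is treated as fixed and the root-$n$ rate of $\hat\beta$ is a hypothesis.

## Appendix A: The Role of the Assumptions

*Assumption 4 cannot be restricted to $j=i$.* Take $k=2$ and independent, identically distributed pairs, and let $i'$ denote the partner of $i$. Let $x_i=(1,z_i)^T$, where the $z_i$ are independent fair signs. Independently of these, let $(f_i,f_{i'})$ be positive, bounded and exchangeable, with mean $\alpha$, variance $\sigma^2$ and correlation $\rho\in(0,1)$. Set $\varepsilon_i=z_iz_{i'}f_i$ and use OLS in stage 1.

Each $\varepsilon_i$ is symmetric and independent of $x_i$. Thus (1) and all four numbered assumptions of Soave and Sun hold, and $\sqrt n\,\delta$ is asymptotically normal. Also $(T-S)/n=o_p(1)$, since the first assertion of Lemma 1 does not use Assumption 4.

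However, the law of large numbers and (8) give

$$\frac{X^TWX}{n}\xrightarrow{p}\frac{\operatorname{diag}(1-\rho,\,1)}{1-\rho^2},\qquad \frac{X^TWRX}{n}\xrightarrow{p}\frac{\operatorname{diag}(0,\,-\rho)}{1-\rho^2}.$$

The slope component of $\delta$ is $n^{-1}\sum_i z_{i'}f_i+o_p(n^{-1/2})$. By (6), the stage 2 slope $\hat\gamma$ therefore satisfies

$$\sqrt n\,\hat\gamma=\frac1{\sqrt n}\sum_i\big\{(z_i-\rho z_{i'})(f_i-\alpha)+\rho z_{i'}f_i\big\}+o_p(1)=\frac1{\sqrt n}\sum_i z_i(f_i-\alpha+\rho\alpha)+o_p(1).$$

This converges in distribution to $\mathcal N(0,\sigma^2+\rho^2\alpha^2)$. The numerator of (2) is $n\hat\gamma^2/(1-\rho^2)+o_p(1)$, and the denominator still tends to $\sigma^2$. Hence

$$F(d^*)\xrightarrow{d}\frac{\sigma^2+\rho^2\alpha^2}{\sigma^2(1-\rho^2)}\,\chi^2_1,$$

and the factor exceeds one.

*The absence of an atom at zero.* This condition is implicit in the factor $2\Pr(\varepsilon_i>0)-1$ of the original Lemma 1. In the family model, it also follows from sign balance whenever $\sqrt n\,\delta$ has a nonsingular normal limit.

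Indeed, suppose that $p=\Pr(\varepsilon_i=0)>0$. Applying (7) to the nonzero errors gives

$$(T-S)/n=E(s_1)-U+o_p(1),\qquad U=n^{-1}\sum_{i:\,\varepsilon_i=0}\operatorname{sgn}(x_i^T\delta).$$

Choose $L$ with $\Pr(\|x_i\|>L)\le p/4$ for all $i$. Split $\delta$ into its intercept $\delta_0$ and its slopes $\delta_Z$. The events $\delta_0>L\|\delta_Z\|$ and $\delta_0<-L\|\delta_Z\|$ both have positive limiting probability. On either event, $x_i^T\delta$ has the sign of $\delta_0$ whenever $\|x_i\|\le L$. By the law of large numbers, $U\ge p/2+o_p(1)$ on the first event and $U\le-p/2+o_p(1)$ on the second. So $(T-S)/n$ cannot converge to a constant.
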